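# A SHORT PROOF OF THE LOCAL CUBIC CONVERGENCE OF DEFORMED SUPER-HALLEY METHODS UNDER A LIPSCHITZ SECOND DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Wang proved that the deformed super-Halley iterations with parameter $\lambda\in(0,1]$ converge cubically on an explicit ball around a zero $x^*$ of an operator $F$ between Banach spaces, provided that $F'(x^*)$ is invertible and $F''$ satisfies a Lipschitz condition on that ball. A short self-contained proof of their theorem is given, with the same radius and error bound. It rests on an exact two-term formula for the error, which comes from a difference of squares.

*Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* Deformed super-Halley method, cubic convergence, convergence ball, error identity, Banach spaces.

## 1. Introduction

We are concerned with the equation

$$F(x)=0, \tag{1.1}$$

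where $F$ is a twice Fréchet differentiable map from an open convex subset $\Omega$ of a Banach space $X$ into a Banach space $Y$, with real or complex scalars. A local convergence theorem for an iterative method specifies a ball of admissible starting points around a solution, together with an error bound. For Newton's method, such theorems are due to Traub and Woźniakowski [8] and X. H. Wang [9], among others. The third-order methods of Euler and Halley and the super-Halley method belong to a one-parameter family [6], whose convergence balls were estimated by Huang and Ma [7].

Every member of that family evaluates $F''$ at each step. Ezquerro and Hernández [4, 5] removed this evaluation from the super-Halley method by using a difference quotient of $F'$.

**Algorithm 1.1.** Fix $\lambda\in(0,1]$ and $x_0\in\Omega$. For $n=0,1,\dots$, compute

$$
\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
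H_n&=\tfrac1\lambda F'(x_n)^{-1}\big[F'(x_n+\lambda(y_n-x_n))-F'(x_n)\big],\\
x_{n+1}&=y_n-\tfrac12H_n(I+H_n)^{-1}(y_n-x_n).
\end{aligned}
$$

Semilocal results for this algorithm can be found in [4, 5, 10]. Ye and Wang [11, Theorem 3.4] proved its local cubic convergence, with an explicit radius and error bound, when $F'$ is invertible at the solution $x^*$ and $F''$ is Lipschitz around $x^*$. Argyros and George [1, 2] studied related deformed methods under hypotheses on $F'$ alone, which lead to different radii and estimates. We know of no proof of the theorem of Ye and Wang other than the original one.

The aim of this paper is to give a simpler proof. In [11], the correction $x_{n+1}-y_n$ is expanded around $F''(x_n)$ into four composite terms, which are combined with the Newton error and estimated separately. We avoid this expansion by multiplying the error by $I+H_n$. With $e=x_n-x^*$ and $w=y_n-x^*$, this gives

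$$2(I+H_n)(x_{n+1}-x^*)=(C-D)(e,e)+D(w,w), \tag{1.2}$$

where $C$ and $D$ are two averages of $F'(x_n)^{-1}F''$. The first term on the right is of order three because $F''$ is Lipschitz. The second is of order four because Newton's method is quadratic.

The majorizing functions $h$, $U$ and $P_\lambda$ below are those of [11]. The treatment of the Newton step, the integral form of $H_n$ and the closing induction are standard, and they also appear there. Our contribution is the identity (1.2), together with the scalar comparison in Lemma 2.2. No result of [11] is assumed.

## 2. Preliminaries

Fix $L,\gamma>0$ and $\lambda\in(0,1]$. Let

$$h(t)=-t+\frac\gamma2t^2+\frac L6t^3,$$

and let $r_0$ be the positive zero of the quadratic $h'$. Define the following functions of $t\in(0,r_0)$, whose argument will be omitted:

$$
\begin{aligned}
a&=\frac1{1-\gamma t-\frac L2t^2}, &\qquad b&=a(\gamma+Lt), &\qquad c&=a\big(\gamma+\tfrac23Lt\big),\\
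S&=1+\tfrac12ct, & s&=tS, & \delta&=b+\tfrac12\lambda aLs.
\end{aligned}
\tag{2.1}
$$

Then $a=-1/h'$, $b=-h''/h'$, $3c=-(\gamma+2h'')/h'$ and $s=h/h'$. In this notation, the functions defined in [11, (2.3) and (2.5)] are

$$U=1-\delta s,\qquad P_\lambda(t)=\left(\frac{aL}6+\frac{bc}4+\frac{\lambda aLS^3+bS(c+2\delta S)}{4U}\right)t^3. \tag{2.2}$$

**Lemma 2.1.** *The function $U$ has a unique zero $r_1\in(0,r_0)$. On $(0,r_1)$, $U$ is positive, $P_\lambda(t)/t^3$ is increasing, and $P_\lambda$ has a unique fixed point $r_\lambda$. Moreover, $P_\lambda(t)<t$ for $0<t<r_\lambda$.*

*Proof.* All the functions in (2.1) are positive, continuous and strictly increasing. We have $\delta s\to0$ as $t\to0$, and $\delta s\ge a\gamma t\to+\infty$ as $t\to r_0$. Hence $U$ decreases strictly from $1$ to $-\infty$, which gives $r_1$. On $(0,r_1)$, the function $1/U$ increases from $1$ to $+\infty$. By (2.2), $P_\lambda(t)/t^3$ is therefore increasing there, and $P_\lambda(t)/t$ increases strictly and continuously from $0$ to $+\infty$. □

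**Lemma 2.2.** *For $0<t<r_1$,*

$$M_\lambda(t):=\frac{(\delta-c)t^2+\delta\,(ct^2/2)^2}{2U}<P_\lambda(t). \tag{2.3}$$

*Proof.* Drop the two terms of $P_\lambda$ that have $c$ as a factor. Using $S\ge1$, $\frac13aLt=b-c$ and $\frac12\lambda aLs=\delta-b$, we obtain

$$\frac{2UP_\lambda(t)}{t^2}>(b-c)(1-\delta s)+(\delta-b)+b\delta s=\delta-c+\delta cs.$$

Since $s>ct^2/4$, this proves (2.3). □

## 3. Convergence of the algorithm

Let $x^*\in\Omega$ be a solution of (1.1) at which $F'(x^*)$ is invertible, and let $\mathbf B(x^*,r)$ denote the open ball with center $x^*$ and radius $r$. The hypotheses on $F$ are

$$\|F'(x^*)^{-1}F''(x^*)\|\le\gamma \tag{3.1}$$

and

$$\|F'(x^*)^{-1}[F''(x')-F''(x)]\|\le L\|x'-x\|\quad\text{for all }x,x'\in\mathbf B(x^*,r)\subseteq\Omega. \tag{3.2}$$

We use Taylor's formula with integral remainder, the symmetry of second Fréchet derivatives, and the Banach lemma: if $\|T\|\le\theta<1$, then $I+T$ is invertible and $\|(I+T)^{-1}\|\le1/(1-\theta)$.

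**Lemma 3.1.** *Assume (3.1), and assume (3.2) for some $r\le r_1$. Let $0<t=\|x-x^*\|<r$. Then one step of Algorithm 1.1 from $x$ is well defined, and the resulting point $x_+$ satisfies*

$$\|x_+-x^*\|\le M_\lambda(t).$$

*Proof.* Put $e=x-x^*$. Integrating $F''$ from $x^*$ to $x$ gives

$$\|F'(x^*)^{-1}F'(x)-I\|\le\int_0^1(\gamma+L\tau t)\,t\,d\tau=1-\frac1a.$$

By the Banach lemma, $F'(x)$ is invertible and $\|F'(x)^{-1}F'(x^*)\|\le a$. Keep $x$ fixed and set $G=F'(x)^{-1}F$. Then $G'(x)=I$, $\|G''(x^*)\|\le a\gamma$, and $G''$ is $aL$-Lipschitz on $\mathbf B(x^*,r)$.

Write $d=G(x)$, $y=x-d$ and $w=y-x^*=e-d$. Taylor's formula for $G(x^*)=0$, expanded at $x$, reads

$$w=\tfrac12C(e,e),\qquad\text{where } C=\int_0^12\tau\,G''(x^*+\tau e)\,d\tau.$$

Here $\|C\|\le\int_0^12\tau a(\gamma+L\tau t)\,d\tau=c$, so

$$\|w\|\le\tfrac12ct^2,\qquad \|d\|\le t+\tfrac12ct^2=s. \tag{3.3}$$

Since $ct\le\delta s<1$, we have $\|w\|<t$, and so the segment from $x$ to $y$ lies in $\mathbf B(x^*,r)$. Hence the operator $H=\frac1\lambda[G'(x-\lambda d)-G'(x)]$ of the algorithm is defined, and

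$$H=-D(d,\cdot\,),\qquad\text{where } D=\int_0^1G''(x-\tau\lambda d)\,d\tau.$$

Comparing both averages $C$ and $D$ with $G''(x)$, we get

$$\|C-D\|\le aL\int_0^1\big[2\tau(1-\tau)t+\tau\lambda s\big]\,d\tau=aL\Big(\frac t3+\frac{\lambda s}2\Big)=\delta-c. \tag{3.4}$$

Consequently $\|D\|\le\delta$ and $\|H\|\le\delta s=1-U<1$. By the Banach lemma, $x_+$ is defined and $\|(I+H)^{-1}\|\le1/U$.

Now multiply $x_+-x^*=w+\frac12H(I+H)^{-1}d$ by $2(I+H)$. Since $d=e-w$ and $D$ is symmetric,

$$
\begin{aligned}
2(I+H)(x_+-x^*)&=2w+H(2w+d)\\
&=C(e,e)-D(e-w,\,e+w)\\
&=(C-D)(e,e)+D(w,w).
\end{aligned}
\tag{3.5}
$$

By (3.3) and (3.4), it follows that $2U\|x_+-x^*\|\le(\delta-c)t^2+\delta(ct^2/2)^2$, as required. □

If an iterate equals $x^*$, then so do all later ones, so we may suppose that $x_0\ne x^*$. The next statement is [11, Theorem 3.4], except that the Lipschitz condition is needed only on the open ball rather than on its closure.

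**Theorem 3.2** (Ye and Wang). *Let $F(x^*)=0$ with $F'(x^*)$ invertible. Assume (3.1), and assume (3.2) with $r=r_\lambda$. If $0<t_0=\|x_0-x^*\|<r_\lambda$, then all iterates of Algorithm 1.1 are well defined, and they converge cubically to $x^*$. Moreover,*

$$\|x_n-x^*\|\le q^{3^n-1}\|x_0-x^*\|,\qquad n=0,1,\dots, \tag{3.6}$$

*where*

$$q=\sqrt{\frac{P_\lambda(t_0)}{t_0}}<1.$$

*Proof.* Lemma 2.1 gives $q<1$, and (3.6) is trivial for $n=0$. Suppose that $x_n$ is defined and satisfies (3.6). Then $t_n=\|x_n-x^*\|\le t_0$, and we may assume $t_n>0$. By Lemmas 3.1, 2.2 and 2.1, the point $x_{n+1}$ is defined and

$$\|x_{n+1}-x^*\|\le P_\lambda(t_n)\le\frac{P_\lambda(t_0)}{t_0^3}\,t_n^3=\frac{q^2}{t_0^2}\,t_n^3\le q^{3^{n+1}-1}t_0.$$

This proves (3.6) by induction, together with the cubic estimate $\|x_{n+1}-x^*\|\le(q/t_0)^2\|x_n-x^*\|^3$. □

**Remark 3.3.** The argument also gives a better error bound. The function

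$$\frac{M_\lambda(t)}{t^3}=\frac1{2U}\left[aL\Big(\frac13+\frac{\lambda S}2\Big)+\frac{\delta c^2t}4\right]$$

is increasing on $(0,r_1)$, so the induction works with $M_\lambda$ in place of $P_\lambda$. Under the hypotheses of Theorem 3.2, one may therefore replace $q$ by the strictly smaller number $\sqrt{M_\lambda(t_0)/t_0}$.

**Remark 3.4.** If $F''$ is constant, then Algorithm 1.1 is the super-Halley method and $C=D$. Only the term $D(w,w)$ remains in (3.5). This recovers the known fact that the method has order at least four for quadratic equations (see [3]).

## 4. Application to a Hammerstein integral equation

For completeness, we derive the application given in [11, Section 4]. Let $J$ be a compact interval, and let $X=Y$ be the space of real continuous functions on $J$ with the maximum norm. Take $\mu\in\mathbb R$, a nonzero $l\in X$ and a nonzero continuous kernel $K:J\times J\to\mathbb R$. Set

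$$[F(x)](\xi)=x(\xi)-l(\xi)-\int_JK(\xi,\eta)\big[x(\eta)^3+\mu x(\eta)^2\big]\,d\eta, \tag{4.1}$$

and let $\kappa=\max_{\xi\in J}\int_J|K(\xi,\eta)|\,d\eta$.

**Corollary 4.1.** *Let $x^*$ be a zero of the operator (4.1) such that $\theta:=\kappa(3\|x^*\|^2+2|\mu|\,\|x^*\|)<1$. Then Theorem 3.2 applies with*

$$\gamma=\frac{\kappa(6\|x^*\|+2|\mu|)}{1-\theta},\qquad L=\frac{6\kappa}{1-\theta}.$$

*Proof.* Both constants are positive, since $\kappa>0$ and $x^*\ne0$. Differentiating (4.1) gives

$$\|I-F'(x^*)\|\le\theta,\qquad\|F''(x^*)\|\le\kappa(6\|x^*\|+2|\mu|),\qquad\|F''(x')-F''(x)\|\le6\kappa\|x'-x\|.$$

By the Banach lemma, $F'(x^*)$ is invertible and $\|F'(x^*)^{-1}\|\le1/(1-\theta)$. Hence (3.1) holds, and (3.2) holds for every $r>0$. □
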